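# Sketch & Project with Momentum for Linear Feasibility: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Morshed and Noor-E-Alam that the adaptive *Sketch & Project* method with heavy ball momentum converges linearly in mean square on linear feasibility problems. After the momentum parameter is written as a product of two numbers below one, each iteration consists of two convex combinations and one step along a constraint normal. Expanding a single square then gives a one-step contraction. The argument needs no estimate of successive differences, no recurrence lemma and no case distinction. It also avoids a monotonicity lemma of the original proof that is false. It covers every sampling rule and parameter choice of the original theorem, and it enlarges the admissible range of momentum.

## 1 Introduction

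The linear feasibility problem asks for a point of the polyhedron

$$
\mathcal X=\{x\in\mathbb R^n : Ax\le b\},\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}
$$

Projection methods handle one inequality at a time. The inequality may be the most violated one [3], a random one [4, 5], or the most violated one in a random sample [6]. The *Sketch & Project* framework [7, 8] also admits nonnegative combinations of the inequalities.

Morshed and Noor-E-Alam [1] equipped this framework with adaptive sampling and Polyak's momentum [9]. Their central result, [1, Theorem 6.7], says that the expected squared distance to $\mathcal X$ decays geometrically. We prove it here from first principles.

### 1.1 Outline

Section 2 reviews earlier proofs and lists the contributions. Sections 3 and 4 give the assumptions and the algorithm. Section 5 states two elementary inequalities, Section 6 the convergence results, and Section 7 concludes. The proofs are in Appendix A. Appendix B examines the original argument and its constants, and no other proof depends on it.

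### 1.2 Notation

A positive definite matrix $B$ is fixed. We write $\langle x,y\rangle=x^TBy$, $\|x\|^2=\langle x,x\rangle$ and $s^+=\max\{s,0\}$. The point of $\mathcal X$ nearest to $x$ in this norm is $P(x)$, and $d(x)=\|x-P(x)\|$. Since $\mathcal X$ is convex, so are $d$ and $d^2$.

## 2 Preliminaries & Contributions

**The original proof.** The argument in [1] follows the same authors' analysis of the Sampling Kaczmarz Motzkin method [2]. It estimates $d(x_{k+1})^2$ and $\|x_{k+1}-x_k\|^2$ separately and adds the results to obtain a two-step recurrence in two sequences. It then distinguishes two cases by the sign of a coefficient and applies a recurrence lemma of Ghadimi, Feyzmahdavian and Johansson [10]. One case assumes that $d(x_k)$ never increases, which is false (Appendix B). For linear equations, a two-step recurrence had been used by Loizou and Richtárik [11].

**Averaged forms of the heavy ball method.** For momentum $\gamma$, the shifted point $x_k+\frac{\gamma}{1-\gamma}(x_k-x_{k-1})$ gives the $\mathcal O(1/k)$ bounds in [10, 11, 1]. Sebbouh, Gower and Defazio [12] developed it into a moving-average form of the method. Dang, Babanezhad and Vaswani [13] use that form for strongly convex objectives.

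Our auxiliary sequence is a damped version of this point. Such damping is familiar from Nesterov's scheme for strongly convex functions [14, Section 2.2]. As we recall, it also occurs in early versions of [12, 13]. We claim no novelty for the substitution, or for adding a function value to a squared distance to form a potential.

**Other linear rates.** The recent linear rate of Zhang, Shi and Gu [15] assumes strong convexity and independent, identically distributed samples. The results in [16, 17] require only quadratic growth, in a different setting. Here the solution need not be unique, the sampling depends on the iterate, and the expected loss need not be convex.

### 2.1 Summary of Contributions

**A one-step proof.** We measure the damped point by its distance to the set $\mathcal X$. Convexity of $d^2$ then replaces the estimate of $\|x_{k+1}-x_k\|^2$, the recurrence lemma and the monotonicity lemma.

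**A larger parameter range.** Let $\delta$ be the projection parameter and $\mu_1,\mu_2$ the constants of [1]. For any sampling rule, linear convergence holds when $\delta+2\gamma\sqrt{\mu_2/\mu_1}<2$. For the greedy rule, $\delta+2\gamma<2$ suffices. On the latter range, [1] gives only a sublinear rate in general.

**One inequality for three rates.** The same inequality yields the linear rate of the method without momentum and the Cesàro bound of [1, Theorem 6.9], both with their original constants.

## 3 Technical Tools

### 3.1 Function $f(x)$

Let $S_1,\dots,S_q\in\mathbb R^m_+$ be sketching vectors with $A^TS_i\ne0$. Put

$$
\ell_i(x)=\frac{S_i^T(Ax-b)}{(S_i^TAB^{-1}A^TS_i)^{1/2}},\qquad
u_i=\frac{B^{-1}A^TS_i}{(S_i^TAB^{-1}A^TS_i)^{1/2}}.
$$

Then $\|u_i\|=1$ and $\ell_i(y)-\ell_i(x)=\langle u_i,y-x\rangle$. Since $S_i\ge0$, we have $\ell_i\le0$ on $\mathcal X$, and therefore

$$
\ell_i(y)\le\langle u_i,y-p\rangle\qquad(y\in\mathbb R^n,\ p\in\mathcal X). \tag{2}
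$$

A *sampling rule* assigns to each $x$ a distribution of the index $i$. We write $\mathbb E_x$ for the average under that distribution. The sketched losses and their mean are

$$
f_i(x)=\tfrac12\big(\ell_i(x)^+\big)^2,\qquad f(x)=\mathbb E_x[f_i(x)].
$$

A *fixed* rule does not depend on $x$. The *greedy* rule draws a uniformly random set $\phi$ of $\tau$ indices and picks a maximizer of $f_i(x)$ over $\phi$. The *capped* rule samples among the indices whose loss is at least a given convex combination of two greedy means.

### 3.2 Assumptions

As in [1], $\mathcal X$ is nonempty, and $0<\mu_1\le\mu_2\le1$ are constants such that, for all $x$ and $v$,

$$
f(x)\ge\frac{\mu_1}{2}\,d(x)^2, \tag{3}
$$

$$
\mathbb E_x\big[\langle u_i,v\rangle^2\big]\le\mu_2\|v\|^2. \tag{4}
$$

Condition (3) is the hypothesis that defines $\mu_1$ in [1]. Condition (4) says that $\mu_2$ bounds the eigenvalue $\lambda_{\max}(B^{-1/2}A^TZAB^{-1/2})$ by which it is specified there. The explicit values of $\mu_2$ given in [1] satisfy (4), because an index has probability at most $\tau/q$ under the greedy rule and at most $1$ under any rule.

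## 4 Algorithm

### 4.1 Adaptive Sketch & Project with Momentum (ASPM)

Fix $\delta>0$ and $\gamma\ge0$, and start from $x_1=x_0$. At step $k\ge1$, draw $i$ from the distribution assigned to $x_k$ and set

$$
x_{k+1}=x_k-\delta r_ku_i+\gamma(x_k-x_{k-1}),\qquad r_k=\ell_i(x_k)^+. \tag{5}
$$

Expectation conditional on the past is written $\mathbb E_k$. Thus $\mathbb E_k[r_k^2]=2f(x_k)$.

### 4.2 Factoring the momentum

Write $\gamma=\lambda\theta$ with $0\le\lambda\le1$ and $0\le\theta<1$. Define $z_k$ and $y_k$ by

$$
x_k=\theta x_{k-1}+(1-\theta)z_k,\qquad y_k=\lambda z_k+(1-\lambda)x_k. \tag{6}
$$

Then $z_1=x_0$. Eliminating $z_k$, and then subtracting $\theta x_k$ from both sides of (5), gives

$$
(1-\theta)y_k=(1-\theta+\gamma)x_k-\gamma x_{k-1},\qquad
z_{k+1}=y_k-\frac{\delta r_k}{1-\theta}\,u_i. \tag{7}
$$

The choice $\lambda=1$ is the usual shifted point. With $\lambda<1$, passing from $z_k$ to $y_k$ multiplies the squared distance by at most $\lambda$, up to an error $(1-\lambda)d(x_k)^2$. For $\lambda$ close to $1$, the gain from the projection step absorbs this error.

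## 5 Function $f(x)$ & Sampling Rules

The first lemma bounds the effect of a step along a normal.

**Lemma 1.** *For $y\in\mathbb R^n$, $p\in\mathcal X$ and $s\ge0$,*

$$
\|y-su_i-p\|^2\le\|y-p\|^2-2s\,\ell_i(y)+s^2.
$$

*Proof.* Expand the square and use (2). ∎

The second controls a constraint that is selected at one point and evaluated at another.

**Lemma 2.** *Every sampling rule satisfies $f\le\frac{\mu_2}{2}d^2$ and*

$$
\mathbb E_x\big[\ell_i(x)^+\ell_i(y)\big]\le\kappa\big(f(x)+f(y)\big)\qquad(x,y\in\mathbb R^n) \tag{8}
$$

*with $\kappa=\sqrt{\mu_2/\mu_1}$. Fixed rules and the greedy rule satisfy (8) with $\kappa=1$.*

*Proof.* See Appendix A.1. ∎

## 6 Main Results

### 6.1 Convergence of the ASPM Method

**Theorem 3.** *Let (8) hold with some $\kappa\ge1$, and suppose that*

$$
\varepsilon:=2-\delta-2\kappa\gamma>0.
$$

*Then there are $\lambda,\theta\in[0,1)$ with $\lambda\theta=\gamma$ and*

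$$
\Delta:=\delta\mu_1\varepsilon-(1-\lambda)\big[(1-\theta)^2+(2+\kappa)\delta\mu_1\theta\big]\ge0. \tag{9}
$$

*For any such pair, put*

$$
\rho=\theta+(1-\theta)\lambda<1,\qquad \alpha=\frac{\kappa\theta\delta\mu_2}{(1-\theta)^2}.
$$

*The iterates (5) converge almost surely to a point of $\mathcal X$, and for $k\ge0$,*

$$
\mathbb E[d(x_{k+1})^2]\le(1+\alpha)\rho^kd(x_0)^2,\qquad
\mathbb E[f(x_{k+1})]\le\frac{\mu_2(1+\alpha)}{2}\rho^kd(x_0)^2. \tag{10}
$$

*For $k\ge1$, the average $\tilde x_k=\frac1k\sum_{l=1}^kx_l$ satisfies*

$$
\mathbb E[d(\tilde x_k)^2]\le\frac{(1+\alpha)\,d(x_0)^2}{k(1-\rho)},\qquad
\mathbb E[f(\tilde x_k)]\le\frac{\mu_2(1+\alpha)\,d(x_0)^2}{2k(1-\rho)}. \tag{11}
$$

*Proof.* See Appendix A.2. ∎

The theorem of Morshed and Noor-E-Alam is a special case. The hypotheses below define their set $R\cap S$. We have restored the factor $1/k$ in $\tilde x_k$, which appears in their proof but not in their statement.

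**Corollary 4** (Theorem 6.7 in [1]). *Let $0<\delta<2$ and $\zeta\ge0$, and suppose that*

$$
0\le\gamma<\frac{\zeta}{1+\zeta},\qquad
\frac{\gamma\mu_2}{\mu_1}<\frac{2}{1+\zeta}-\delta+\gamma\le\frac{1+\gamma}{\delta\mu_1(1+\zeta)}. \tag{12}
$$

*Then, for any sampling rule, the iterates converge almost surely, and (10) and (11) hold with constants $\alpha\ge0$ and $0<\rho<1$ that depend only on $\delta,\gamma,\mu_1,\mu_2$.*

*Proof.* Take $\kappa=\sqrt{\mu_2/\mu_1}$. The first condition gives $\frac1{1+\zeta}<1-\gamma$. The second then gives $2-\delta>\gamma(1+\kappa^2)\ge2\kappa\gamma$. Apply Lemma 2 and Theorem 3, with $\lambda$ close to $1$. ∎

**Remark 5.** An explicit solution of (9) is

$$
\lambda=1-\varepsilon\min\Big\{\delta\mu_1,\frac1{2+\kappa}\Big\},\qquad\theta=\frac{\gamma}{\lambda}.
$$

Indeed, $\varepsilon<2(1-\gamma)$ gives $\lambda>\gamma$, and the bracket in (9) is at most $\max\{1,(2+\kappa)\delta\mu_1\}$.

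**Remark 6.** The statement in [1] asserts only that $\alpha$ and $\rho$ exist, but its proof ends with formulas for them. Our constants are different and are not always smaller. Those formulas fail on part of the range (12). Appendix B gives a counterexample and proves a corrected version.

**Remark 7.** With $\kappa=1$, condition (8) rearranges to

$$
f(y)\ge f(x)+\big\langle\mathbb E_x[\ell_i(x)^+u_i],\,y-x\big\rangle.
$$

This is the convexity inequality that [1] uses for all rules. The proof of Theorem 3 needs only (3), (8) and $f\le\frac{\mu_2}{2}d^2$. Hence Corollary 4 also holds if (4) is replaced by this convexity inequality and the upper bound on $f$.

### 6.2 Cesàro Average

**Corollary 8** (Theorem 6.9 in [1], under its convexity inequality). *If (8) holds with $\kappa=1$ and $0<\delta<2(1-\gamma)$, then*

$$
\mathbb E[f(\tilde x_k)]\le\frac{(1-\gamma)^2d(x_0)^2+2\gamma\delta f(x_0)}{2\delta k(2-2\gamma-\delta)}.
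$$

*Proof.* Take $\lambda=1$ and $\theta=\gamma$ in inequality (13) of Appendix A.2. Summing gives $2\delta\varepsilon\sum_{l=1}^k\mathbb E[f(x_l)]\le V_1$, where $V_1$ is the numerator above. By Remark 7, $f$ is convex, so Jensen's inequality applies. ∎

### 6.3 Special Cases

**No momentum.** For $\gamma=0$, take $\theta=0$ and $\lambda=1-\delta(2-\delta)\mu_1$. Then $\alpha=0$ and $\rho=1-\delta(2-\delta)\mu_1$, the linear rate of [1, Theorem 6.1].

**Greedy sampling.** Here $\kappa=1$, so linear convergence holds whenever $0<\delta<2(1-\gamma)$. This includes the momentum versions of the uniform Kaczmarz, Motzkin and Sampling Kaczmarz Motzkin methods. For exact projections ($\delta=1$), every $0\le\gamma<\frac12$ is admissible, regardless of conditioning.

## 7 Conclusions

Linear convergence of ASPM follows from the convexity of the squared distance once the momentum is factored as $\gamma=\lambda\theta$. The contraction uses the sampling rule only through (3) and (8). It therefore treats fixed, greedy and capped sampling together, on a larger parameter range than that of [1].

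## Appendix A. Proofs

### A.1 Proof of Lemma 2

By (2) with $p=P(y)$, followed by (4) and (3),

$$
\mathbb E_x[f_i(y)]\le\tfrac12\mathbb E_x\big[\langle u_i,y-P(y)\rangle^2\big]\le\frac{\mu_2}{2}d(y)^2\le\frac{\mu_2}{\mu_1}f(y).
$$

Taking $x=y$ gives the upper bound on $f$. For a fixed rule, $\mathbb E_x[f_i(y)]=f(y)$. For the greedy rule, the chosen index lies in $\phi$, so

$$
\mathbb E_x[f_i(y)]\le\mathbb E_\phi\big[\max_{j\in\phi}f_j(y)\big]=f(y).
$$

Thus $\mathbb E_x[f_i(y)]\le\kappa^2f(y)$ with the stated values of $\kappa$. Averaging the inequality $\ell_i(x)^+\ell_i(y)\le\kappa f_i(x)+f_i(y)/\kappa$ gives (8). ∎

### A.2 Proof of Theorem 3

Since $\varepsilon>0$ and $\kappa\ge1$, we have $\gamma<1$. As $\lambda\uparrow1$ with $\theta=\gamma/\lambda$, we get $\theta\to\gamma$ and $\Delta\to\delta\mu_1\varepsilon>0$. So a pair satisfying (9) exists.

**The contraction.** Define

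$$
V_k=(1-\theta)^2d(z_k)^2+2\kappa\theta\delta f(x_{k-1}).
$$

Because $\ell_i$ is affine and $r_k\ell_i(x_k)=r_k^2$, the first identity in (7) gives

$$
(1-\theta)\,r_k\ell_i(y_k)=(1-\theta+\gamma)r_k^2-\gamma r_k\ell_i(x_{k-1}).
$$

Apply Lemma 1 to the second identity in (7), with $p=P(y_k)$:

$$
(1-\theta)^2d(z_{k+1})^2\le(1-\theta)^2d(y_k)^2-\delta\big[2-\delta-2(\theta-\gamma)\big]r_k^2+2\gamma\delta\,r_k\ell_i(x_{k-1}).
$$

By (6), the convexity of $d^2$, and (3),

$$
d(y_k)^2\le\lambda d(z_k)^2+\frac{2(1-\lambda)}{\mu_1}f(x_k).
$$

Also $\mathbb E_k[r_k^2]=2f(x_k)$, and (8) gives $\mathbb E_k[r_k\ell_i(x_{k-1})]\le\kappa\big(f(x_k)+f(x_{k-1})\big)$. Insert these three relations and add $2\kappa\theta\delta f(x_k)$ to both sides. Since $\gamma=\lambda\theta$, the terms in $d(z_k)^2$ and $f(x_{k-1})$ sum to $\lambda V_k$. Hence

$$
\begin{aligned}
\mathbb E_k[V_{k+1}]
&\le\lambda V_k+2\Big(\frac{(1-\lambda)(1-\theta)^2}{\mu_1}-\delta\big[\varepsilon-(2+\kappa)(\theta-\gamma)\big]\Big)f(x_k)\\
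&=\lambda V_k-\frac{2\Delta}{\mu_1}f(x_k),
\end{aligned} \tag{13}
$$

where the last line uses $\theta-\gamma=(1-\lambda)\theta$. This computation is also valid for $\lambda=1$.

By (9) and (13), $\mathbb E[V_{k+1}]\le\lambda^kV_1$. Since $z_1=x_0$ and $f\le\frac{\mu_2}{2}d^2$, we have $V_1\le(1-\theta)^2C$ with $C=(1+\alpha)d(x_0)^2$. Therefore $\mathbb E[d(z_{k+1})^2]\le C\lambda^k$.

**Return to the iterates.** The bound $\mathbb E[d(x_{k+1})^2]\le C\rho^k$ holds for $k=0$. For $k\ge1$ it follows by induction from (6), the convexity of $d^2$, and $\lambda\le\rho$:

$$
\mathbb E[d(x_{k+1})^2]\le\theta\,C\rho^{k-1}+(1-\theta)\,C\lambda^k\le C\rho^k.
$$

Convexity also gives

$$
\mathbb E[d(\tilde x_k)^2]\le\frac1k\sum_{l=1}^kC\rho^{l-1}\le\frac{C}{k(1-\rho)}.
$$

The bounds on $f$ in (10) and (11) follow from $f\le\frac{\mu_2}{2}d^2$.

Finally, $r_k\le d(x_k)$ by (2), so (5) yields

$$
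\sum_{k\ge1}\|x_{k+1}-x_k\|\le\frac{\delta}{1-\gamma}\sum_{k\ge1}d(x_k).
$$

The right side has finite expectation by (10). Almost surely, then, $x_k$ converges and $d(x_k)\to0$, so the limit lies in $\mathcal X$. ∎

## Appendix B. The Original Argument & Its Constants

Assume (12), and put $t=1+\zeta$ and

$$
\beta_1=1+\gamma-\delta\mu_1[2-t(\delta-\gamma)],\qquad
\beta_2=\gamma(t\delta\mu_2-1),\qquad
\beta_3=\gamma(1+t\gamma).
$$

With $D=\beta_1^2+4\beta_2$, the proof in [1] ends with the constants

$$
\bar\rho=\max\Big\{\frac{\beta_3}{\zeta},\ \frac{\beta_1+\sqrt D}{2}\Big\},\qquad
\bar\alpha=(\bar\rho-\beta_1)^+.
$$

When $\beta_2<0$, that proof relies on the monotonicity of $d(x_k)$, taken from [1, Lemma 6.5]. Since (12) forces $t\delta<2$, this case occurs whenever $\gamma>0$ and $\mu_2\le\frac12$.

### B.1 Counterexamples

For the first two examples, take the system $x\le0$, $-x\le0$ on $\mathbb R$, with $B=1$, $S_i=e_i$, the maximum distance rule and $x_0=x_1=1$. Then $\mu_1=\mu_2=1$ and $x_{k+1}=(1-\delta)x_k+\gamma(x_k-x_{k-1})$. Both parameter triples satisfy (12).

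1. *The distance can increase.* For $(\delta,\gamma,\zeta)=(\frac12,\frac14,\frac12)$, the iterates $x_2,\dots,x_5$ are $\frac12,\frac18,-\frac1{32},-\frac7{128}$. Here also $D=-\frac{15}{256}$, so $\bar\rho$ is undefined.

2. *The constants can fail where they are defined.* For $(\delta,\gamma,\zeta)=(\frac1{10},\frac14,1)$, we have $\beta_1=1.02$, $\beta_2=-0.2$ and $\beta_3=0.375$. Thus $\bar\alpha=0$ and $\bar\rho<0.76$, whereas $d(x_2)^2=0.81$.

3. *The function $f$ need not be convex.* Take the system $x\le0$ in $\mathbb R^3$, with $B=I$ and $S_i=e_i$. Use the capped rule that samples uniformly among the losses that are at least the average loss. At losses $(2,s,0)$, the value of $f$ jumps from $2$ to $\frac32$ as $s$ increases to $1$.

### B.2 Corrected constants

**Proposition 9.** *Assume (12) and $D\ge0$, and let $a=\bar\rho-\beta_1$. Then $\bar\rho<1$.*

1. *If $a\ge0$, which is automatic when $\beta_2\ge0$, then (10) and (11) hold with $(\rho,\alpha)=(\bar\rho,\bar\alpha)$.*
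2. *If $a<0$ and $D>0$, they hold with $\rho=\bar\rho$ and $1+\alpha=(1+a)/(1+a/\bar\rho)$.*

*Proof.* We first recover the recurrence of [1] from Lemma 1. Let $v_k=x_k-x_{k-1}$. Apply the lemma with $y=x_k+t\gamma v_k$, $s=t\delta r_k$ and $p=P(x_k)$, so that $y-su_i=x_{k+1}+\zeta v_{k+1}$. Expand both sides by the identity

$$
\|x_j+cv_j-p\|^2=(1+c)\|x_j-p\|^2-c\|x_{j-1}-p\|^2+c(1+c)\|v_j\|^2.
$$

Divide by $t$, and use $\|x_{k\pm1}-p\|\ge d(x_{k\pm1})$ and $2r_k\ell_i(x_{k-1})\le r_k^2+2f_i(x_{k-1})$. This gives

$$
\begin{aligned}
d(x_{k+1})^2+\zeta\|v_{k+1}\|^2\le{}&(1+\gamma)d(x_k)^2-\gamma d(x_{k-1})^2+\beta_3\|v_k\|^2\\
&-\delta[2-t(\delta-\gamma)]r_k^2+2t\gamma\delta f_i(x_{k-1}).
\end{aligned}
$$

The bracket is positive by (12). Put $H_k=\mathbb E[d(x_k)^2]$ and $F_k=\mathbb E\|v_k\|^2$. By (3) and the first display of Appendix A.1,

$$
H_{k+1}+\zeta F_{k+1}\le\beta_1H_k+\beta_2H_{k-1}+\beta_3F_k.
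$$

Conditions (12) give $\beta_3<\zeta$, $\beta_1+\beta_2<1$ and $\beta_1<2$, so $\bar\rho<1$. The definition of $\bar\rho$ gives $\beta_3\le\bar\rho\zeta$ and $\beta_2\le\bar\rho a$. Thus $L_k=H_k+aH_{k-1}+\zeta F_k$ satisfies $L_{k+1}\le\bar\rho L_k$, and

$$
H_{k+1}+aH_k\le(1+a)\bar\rho^{\,k}H_0.
$$

If $a\ge0$, drop the term $aH_k$. If $a<0$ and $D>0$, then $-a\le(\beta_1-\sqrt D)/2<\bar\rho$, and induction gives

$$
H_{k+1}\le\frac{1+a}{1+a/\bar\rho}\,\bar\rho^{\,k}H_0.
$$

The remaining bounds follow as in Appendix A.2. ∎
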